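# Efficient Envelope Estimation with Arbitrarily Many Predictors via Score Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency theory of the response envelope model assumes that the regression can be estimated consistently. The high-dimensional theory of the enhanced response envelope assumes that the envelope is known. We determine how accurately the envelope can be estimated when neither assumption holds. The number of responses and the envelope dimension are fixed and known, and the observations are independent, with smooth densities and bounded third moments. The number of predictors and the form of the regression are unrestricted. Errors may be non-normal, and material errors may be heteroscedastic.

Given a root-$n$ pilot, an algorithm that learns part of the score of the material response yields an envelope estimator whose limiting covariance, when finite, is an explicit function of the information learned. Conversely, every rotation equivariant root-$n$ estimator can be converted into such an algorithm, with no loss of precision, by simulating the immaterial response. For linear models with normal random coefficients and $p/n\to\gamma$, we evaluate the resulting efficiency bound and attain it adaptively in two cases: normal material errors, and log-concave errors with a one-dimensional envelope and an isotropic normal design. We also derive the limit law of the enhanced response envelope in these linear models.

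## 1 Introduction

The response envelope of Cook, Li and Chiaromonte (2010) splits a response $y\in\mathbb R^r$ into two parts. The material part carries the dependence on the predictors $x\in\mathbb R^p$. The immaterial part is independent of both the predictors and the material part, and discarding it can greatly reduce the variance of estimated coefficients. This gain has a cost, because the subspace that separates the two parts must be estimated. Cook et al. (2010) computed the cost exactly for fixed $p$ and normal errors, and their formula underlies the standard errors and efficiency comparisons used in envelope analysis.

Later work weakened the distributional assumptions with $p$ fixed. Su and Cook (2012) established root-$n$ consistency without normality, Ma, Kang and Liu (2022) studied semiparametric efficiency for inner envelopes, and Zhou, Cook and Zou (2024) developed enveloped Huber regression. Jacobson (2025) allowed a nonparametric mean.

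Kwon and Zou (2023) made the response envelope usable for $p>n$ by regularizing its likelihood. They derived limiting prediction risks as $p/n\to\gamma$ with the envelope treated as known, and they listed non-normal and heteroscedastic errors as an open direction. The cost of estimating the envelope in this regime was not determined. The usual information bound does not give it, since that bound describes a statistician who can learn the regression consistently.

In this paper we determine this cost for an arbitrary number of predictors. Let $\Sigma_1$ and $\Omega_0$ be the marginal covariance matrices of the material and immaterial parts, and let $J_0$ be the Fisher information of the immaterial part. Define
$$
\mathcal I(J)=\Sigma_1\otimes J_0+J\otimes\Omega_0-2I. \tag{1}
$$
Under the conditions of Section 2.1, we prove two statements.

- If an algorithm learns an amount $J$, possibly random, of the Fisher information of the material part, and $\mathcal I(J)$ is invertible, then any root-$n$ pilot can be updated to have limiting covariance $\mathrm E\,\mathcal I(J)^{-1}$. The algorithm need not be consistent, stable or continuous.
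- For every equivariant root-$n$ estimator with limiting second moment $V$, and each immaterial density, there is an algorithm with $\mathrm E\,\mathcal I(J)^{-1}\preceq V$. It calls the estimator polynomially many times and does not depend on the regression.

Efficient envelope estimation and score learning are therefore equivalent problems. For the two families of high-dimensional linear models described in the abstract, we compute the largest learnable $J$.

Several earlier ideas enter our argument. The form of (1) and our estimating function are familiar from independent component analysis (Amari and Cardoso, 1997; Chen and Bickel, 2006). We estimate scores by score matching (Hyvärinen, 2005) and its denoising version (Vincent, 2011). The expected inverse of a random information appears in Jeganathan (1982).

Nuisance parameters that cannot be estimated go back to Neyman and Scott (1948). Lindsay (1985) used empirical Bayes estimates of them to gain efficiency. Sharp bounds are known for particular structures, including errors in variables (Bickel and Ritov, 1987) and many linear instruments (Chioda and Jansson, 2009; Kolesár, 2018). Chen, Chen and Lewis (2021) obtain valid inference from a possibly inconsistent first stage by sample splitting, and Gu (2026) obtains optimal rates for black-box learners with given error budgets. Our converse is of a different kind. It extracts a learner from a given estimator and preserves the constant.

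Section 2 sets up the model and the proposed estimator. Section 3.1 states the equivalence, and Section 3.2 treats the regime $p/n\to\gamma$. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Score envelope

### 2.1 Review of envelope model

***Envelope model.*** Fix $1\le u<r$ and put $d=u(r-u)$. We observe a design $X$, of any dimension, and responses
$$
y_i=\Gamma a_i+\Gamma_0b_i,\qquad i=1,\dots,n. \tag{2}
$$
Here $O=[\Gamma,\Gamma_0]$ is orthogonal, $a_i\in\mathbb R^u$ is the material part and $b_i\in\mathbb R^{r-u}$ is the immaterial part. The target is $P=\Gamma\Gamma^T$.

The $b_i$ are i.i.d. and independent of everything else. They have a fixed density $f_0$ with mean zero and covariance $\Omega_0$. The $a_i$ are independent with unknown densities $f_i$, which may depend on $X$ and $n$ in any way. An example is $a_i=m(x_i)+\sigma(x_i)\varepsilon_i$. We allow $(X,f_1,\dots,f_n)$ to be random, in which case the statement about the $a_i$ is conditional on it. This covers random designs and random coefficients.

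Let $s_i=-\nabla\log f_i$ and $J_0=\mathrm E\,s_0(b_1)s_0(b_1)^T$. Let $Y,A,B,S$ have rows $y_i^T,a_i^T,b_i^T,s_i(a_i)^T$. We assume the following throughout.

**(A1)** For some constant $C$, with probability tending to one, each $\log f_i$ with $0\le i\le n$ is three times continuously differentiable, with second and third derivatives bounded in norm by $C$. Also $\mathrm E|b_1|^3\le C$ and $n^{-1}\sum_{i\ge1}\int|a|^3f_i(a)\,da\le C$.

**(A2)** In probability, $n^{-1}\sum_ia_i\to0$, $A^TA/n\to\Sigma_1$ and $S^TS/n\to J_{\rm or}$, with nonrandom limits.

Condition (A1) allows normal, logistic and $t$ errors with more than three degrees of freedom. The mean function needs only a bounded empirical third moment, and the scale function need only be bounded above and away from zero.

***Envelope estimators.*** An estimator is a possibly randomized rank-$u$ orthogonal projection $\hat P=\hat P(X,Y)$. We measure its error by
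$$
T_n=\sqrt n\,\mathrm{vec}(\Gamma_0^T\hat P\,\Gamma)\in\mathbb R^d .
$$
For a consistent estimator, $n\|\hat P-P\|^2=\{2+o_P(1)\}|T_n|^2$. Matrix norms are Frobenius unless marked otherwise.

An estimator is *equivariant* if, given the data, $\hat P(X,YG^T)$ has the law of $G\hat P(X,Y)G^T$ for every orthogonal $G$. Any estimator becomes equivariant if the responses are rotated at random before it is applied and the answer is rotated back. This averages its error distribution over a uniform $O$. Lower bounds for equivariant estimators thus apply to all estimators on average over $O$.

The enhanced response envelope of Kwon and Zou (2023) is spanned by a global minimizer, over semi-orthogonal $G\in\mathbb R^{r\times u}$, of
$$
\log|G^TS^\lambda_{Y|X}G|+\log|G^TS_Y^{-1}G|, \tag{3}
$$
where $S_Y=Y^TY/n$ and $S^\lambda_{Y|X}=\lambda Y^T(XX^T+n\lambda I)^{-1}Y$. The unregularized estimator, $\lambda=0$, uses the limit of $S^\lambda_{Y|X}$ when $p<n$ and the limit of $S^\lambda_{Y|X}/\lambda$ when $p>n$.

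If all the densities were known, the information about $P$ would be $\mathcal I(J_{\rm or})$. For normal errors with material covariance $\Omega$, we have $J_0=\Omega_0^{-1}$ and $J_{\rm or}=\Omega^{-1}$. Then $\mathcal I(J_{\rm or})$ is the matrix in the variance formula of Cook et al. (2010).

### 2.2 Score learning

A *learner* is a measurable, possibly randomized rule that maps $X$ and a matrix $Z\in\mathbb R^{n\times u}$ to a subspace $\mathcal H(Z)\subset\mathbb R^n$. For large $n$, we require three properties:

- $\mathcal H(Z)$ has dimension at most $n^{1/4}$;
- $\mathcal H(Z)$ contains the vector $\mathbf 1$ and the columns of $Z$;
- $\mathcal H(ZQ)$ has the same law as $\mathcal H(Z)$ for every orthogonal $Q$.

The last property reflects that the envelope has no preferred basis. Typically $\mathcal H(Z)$ is spanned by fitted values or transformed residuals from a few regressions of $Z$ on $X$.

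Write $\Pi_{\mathcal H}$ for the orthogonal projection onto $\mathcal H$. The *learned information* is
$$
J_n=n^{-1}S^T\Pi_{\mathcal H(A)}S. \tag{4}
$$
It is defined by the material regression alone and does not involve $\Gamma$.

For example, suppose that $A=M+E$, where $M$ is the mean and the rows of $E$ are $N(0,\Omega)$. Then $(I-\Pi_{\mathcal H(A)})E=-(I-\Pi_{\mathcal H(A)})M$, so
$$
J_n=\Omega^{-1}-\Omega^{-1}\{n^{-1}M^T(I-\Pi_{\mathcal H(A)})M\}\Omega^{-1}+o_P(1).
$$
The matrix in braces is the in-sample error of the best fit in $\mathcal H(A)$.

### 2.3 The proposed estimator

The inputs are a learner and a *pilot* $\check P$ with $\|\check P-P\|=O_P(n^{-1/2})$. Put $\alpha=n^{-1/3}$ and $k=\lceil\log n\rceil$, and let $\kappa_n\to\infty$ slowly. Fix continuously differentiable functions $\psi_1,\psi_2,\dots$ with $|\psi_l|,|\nabla\psi_l|\le1$ whose span is dense in $C_0(\mathbb R^{r-u})$. Below, $\Xi$, $W$ and $\zeta_i$ have independent standard normal entries.

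1. Take the leading $u$-dimensional eigenspace of $\check P+\kappa_nn^{-1/2}(\Xi+\Xi^T)$. Draw uniformly random orthonormal bases $\tilde\Gamma$ of this space and $\tilde\Gamma_0$ of its complement. Put $\tilde A=Y\tilde\Gamma$ and $\tilde B=Y\tilde\Gamma_0$, with sample covariance matrices $\hat\Sigma_1$ and $\hat\Omega_0$.

2. Run the learner on $Z=\tilde A+\alpha W$. Put
$$
\hat S=\alpha^{-1}\Pi_{\mathcal H(Z)}W,\qquad \hat J=\hat S^T\hat S/n,
$$
and denote the rows of $\hat S$ by $\hat s_i^T$.

3. With $\psi=(\psi_1,\dots,\psi_k)^T$, put $\hat g=\hat\Theta^T\psi$ and $\hat J_0=n^{-1}\sum_i\hat g(\tilde b_i)\hat g(\tilde b_i)^T$, where
$$
\hat\Theta=\Big\{n^{-1}\sum_i\psi(\tilde b_i)\psi(\tilde b_i)^T+k^{-1}I\Big\}^{-1}n^{-1}\sum_i\nabla\psi(\tilde b_i).
$$

4. Let $b_i^*=\tilde b_i$ if $|\hat s_i|\le\log n$, and $b_i^*=\hat\Omega_0^{1/2}\zeta_i$ otherwise. With $\bar a$ the average of the $\tilde a_i$, put
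$$
\hat\Delta=n^{-1/2}\sum_i\mathrm{vec}\{\hat g(\tilde b_i)(\tilde a_i-\bar a)^T-b_i^*\hat s_i^T\},\qquad
\hat{\mathcal I}=\hat\Sigma_1\otimes\hat J_0+\hat J\otimes\hat\Omega_0-2I .
$$

The *score envelope estimator* $\hat P$ projects onto $\mathrm{span}(\tilde\Gamma+\tilde\Gamma_0\hat D)$, where $\mathrm{vec}\,\hat D=n^{-1/2}\hat{\mathcal I}^{+}\hat\Delta$ and $^+$ denotes the Moore–Penrose inverse. It is equivariant if the pilot is.

### 2.4 Implementation

The estimator requires one call to the pilot, one call to the learner and linear algebra. The sample is not split.

Each randomization has one purpose. The matrix $\Xi$ makes the starting point asymptotically independent of the data. The noise $\alpha W$ is too small to alter the distribution of the learner's input, but large enough to reveal the score. The $\zeta_i$ prevent a few large rows of $\hat S$ from spoiling the central limit theorem.

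## 3 Theory

### 3.1 Reduction to score learning

We write $\Rightarrow$ for convergence in distribution. Theorems 1 and 2 also hold along subsequences of sample sizes.

**Theorem 1.** *There is a sequence $\kappa_n\to\infty$, depending only on $r$, $u$ and $(\psi_l)$, with the following property. Assume (A1) and (A2). Take any pilot, and any learner for which $J_n\Rightarrow J$ with $\mathcal I(J)$ almost surely invertible. Then the score envelope estimator satisfies*
$$
T_n\Rightarrow\mathcal I(J)^{-1/2}N,
$$
*where $N\sim N(0,I_d)$ is independent of $J$. Moreover, with $e_n=\sqrt n\,\mathrm{vec}\{\tilde\Gamma_0^T(\hat P-P)\tilde\Gamma\}$,*
$$
e_n^T\hat{\mathcal I}e_n\Rightarrow\chi^2_d .
$$

The next theorem shows that no other equivariant method can do better than this construction.

**Theorem 2.** *Fix $f_0$ and an equivariant estimator $\hat P$. There is a learner, depending only on these two objects and calling $\hat P$ at most $n^3$ times, with the following property. Suppose that (A1) and (A2) hold, that $\hat P$ is consistent, and that $T_n\Rightarrow T$ with $V=\mathrm E\,TT^T$ finite. Then, for every distributional limit point $J$ of $J_n$, the matrix $\mathcal I(J)$ is almost surely invertible and*
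$$
\mathrm E\,\mathcal I(J)^{-1}\preceq V .
$$

We make three remarks. First, score envelope estimators form an asymptotically complete class among equivariant estimators. Given $\hat P$, use it as the pilot together with the learner of Theorem 2. Every limit law of the resulting estimator has second moment at most $V$. This holds simultaneously for all sequences of regressions covered by Theorem 2, even though $V$ varies with the regression.

Second, suppose that a pilot exists and that $\mathcal I(J_{\rm or})$ is invertible. Since $J\preceq J_{\rm or}$, the classical bound $\mathcal I(J_{\rm or})^{-1}$ is attainable throughout a family of regressions if and only if one learner has $\|(I-\Pi_{\mathcal H(A)})S\|^2=o_P(n)$ throughout that family. Thus consistent score learning is necessary, and no rate of convergence is needed.

Third, both reductions use polynomially many arithmetic operations, random draws and calls. If $f_0$ can be sampled efficiently, the equivalence therefore also holds within the class of polynomial-time procedures.

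### 3.2 Limiting covariance and double descent phenomenon

We now consider a random-coefficient linear model, as in Theorem 3 of Kwon and Zou (2023).

**(L)** The material part is $a_i=\eta x_i+\varepsilon_i$, with $X$, $\eta$ and the errors independent, and $p/n\to\gamma\in(0,\infty)$. In addition:

- the columns of $\eta$ are i.i.d. $N(0,\Psi/p)$, with $\Psi\succ0$;
- the $\varepsilon_i$ are i.i.d. with mean zero, covariance $\Omega$ and density $f$;
- $f$ and $f_0$ satisfy the derivative and moment bounds in (A1);
- $K=XX^T/p$ has $\|K\|_{\rm op}\le C$ with probability tending to one, and its spectral distribution converges in probability to a law $\nu$ with mean one and at least three support points.

Condition (L) implies (A1) and (A2), with $\Sigma_1=\Omega+\Psi$. Put $\Lambda(t)=\Omega+t\Psi$, and let $\mathcal I_N$ denote (1) with $J_0$ replaced by $\Omega_0^{-1}$.

**Theorem 3.** *Assume (L) and fix $\lambda>0$. Let $w(t)\propto(\lambda+\gamma t)^{-1}$ with $\int w\,d\nu=1$, and put $M_j=\int w^j\Lambda\,d\nu$. The enhanced response envelope is consistent, and $T_n\Rightarrow N(0,V_\lambda)$ with*
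$$
V_\lambda=\mathcal I_N(M_1^{-1})^{-1}\;\mathcal I_N(M_1^{-1}M_2M_1^{-1})\;\mathcal I_N(M_1^{-1})^{-1}.
$$
*Suppose further that $\gamma\ne1$ and that the entries of $X$ are i.i.d. from a fixed law with mean zero, variance one and a finite fourth moment. Then the same conclusion holds for $\lambda=0$, with*
$$
(M_1,M_2)=\begin{cases}\big(\Omega,\ \frac1{1-\gamma}\Omega\big),&\gamma<1,\\[3pt]
\big(\Omega+\frac{\gamma-1}{\gamma}\Psi,\ \ \frac{\gamma}{\gamma-1}\Omega+\frac{\gamma-1}{\gamma}\Psi\big),&\gamma>1.\end{cases}
$$

In particular, the enhanced response envelope is a valid pilot. We next identify the efficiency bound.

**Theorem 4.** *Assume (L) and one of the following.*

*(i) The density $f$ is normal. Put $J_*=\int\Lambda(t)^{-1}d\nu(t)$.*

*(ii) The density $f$ is log-concave, $u=1$, $\Psi=c^2$, and the entries of $X$ are i.i.d. $N(0,1)$. Let $F(R)$ be the Fisher information of $f*N(0,R)$, and let $R_*$ be the unique root in $(0,c^2)$ of*
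$$
\gamma(1-R/c^2)=R\,F(R). \tag{5}
$$
*Put $J_*=F(R_*)=\gamma(1/R_*-1/c^2)$.*

*Then every consistent equivariant estimator with $T_n\Rightarrow T$ and $\mathrm E|T|^2<\infty$ satisfies*
$$
\mathrm E\,TT^T\succeq\mathcal I(J_*)^{-1}.
$$
*In each case, a score envelope estimator that does not use $\Psi$, $f$ or $f_0$ has $T_n\Rightarrow N(0,\mathcal I(J_*)^{-1})$. If $f$ and $f_0$ are both normal and $\lambda>0$, then $V_\lambda=\mathcal I(J_*)^{-1}$ if and only if $\lambda\Psi=\gamma\Omega$.*

We make four remarks. First, double descent affects estimation of the envelope as well as prediction. For $\lambda=0$, $\mathrm{tr}(M_2-\Omega)$ equals the limiting prediction risk in Theorem 2 of Kwon and Zou (2023), and $V_0$ diverges like $|1-\gamma|^{-1}$ as $\gamma\to1$. The efficiency bound is finite at $\gamma=1$.

Second, the differences can be large. Take $r=2$, $u=1$, normal errors, an isotropic normal design, $\Omega=\Psi=1$, $\Omega_0=4$ and $\gamma=0.9$. The fixed-$p$ formula gives variance $0.40$. The smallest attainable variance is $0.98$, and the maximum likelihood estimator has variance $6.16$.

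Third, for normal errors and $u=1$, the penalty $\lambda^*=\gamma\Omega/\Psi$ that is best for prediction is also efficient for the envelope. For $u\ge2$, no penalty is efficient unless $\Psi$ is proportional to $\Omega$.

Fourth, $R_*$ in case (ii) is the limiting Bayes prediction risk. Equation (5) is the known fixed-point equation for that risk (see Barbier et al., 2019), and we rederive it because our proof also needs the limit of the score. The identity $J_*=\gamma(1/R_*-1/c^2)$ shows that the material error law affects the bound only through its variance and the best prediction risk.

## 4 Discussion

We have shown that the attainable precision for an envelope is determined by the part of the material score that can be learned. The classical variance formula survives in any dimension once the full Fisher information is replaced by the learned information.

Our results concern the envelope subspace, with $r$ and $u$ fixed and known. They do not give inference for individual entries of $\eta$. They are asymptotic, the sequence $\kappa_n$ comes from a diagonal argument, and we have not studied finite-sample performance.

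It would be interesting to evaluate the learnable information in sparse models, where the best learner may not run in polynomial time. By Theorem 2, a computational limit on score learning in such a model would give a lower bound on the asymptotic variance of every polynomial-time equivariant envelope estimator.

## Appendix A. Proofs of Theorems

### A.1 Preliminaries

Let $\mathcal M_n(C)$ be the set of nonrandom $(X,f_0,\dots,f_n)$ that satisfy the bounds in (A1), with $f_0$ centered. Lemmas 1 and 2 hold along every sequence from $\mathcal M_n(C)$ and every sequence of learners. They therefore hold uniformly, and hence also for random models. In the proofs of Theorems 1 and 2, we discard an event of vanishing probability and assume that the bounds in (A1) hold surely.

We use two standard facts about a density $\pi'=e^{-\varphi}$ for which $\varphi(z)-\rho|z|^2/2$ is convex. Its covariance is at most $\rho^{-1}I$ (Brascamp and Lieb, 1976). Also, by the logarithmic Sobolev and transport inequalities (Otto and Villani, 2000),
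$$
W_2(\pi,\pi')\le\rho^{-1}\|\nabla\log(\pi/\pi')\|_{L^2(\pi)},
$$
where $W_2$ is the quadratic Wasserstein distance.

Each density $f$ in (A1), with score $s$, satisfies
$$
|\log f(z-v)-\log f(z)-v^Ts(z)|\le C|v|^2/2. \tag{A.1}
$$
Exponentiating the lower bound and integrating gives $\mathrm Ee^{v^Ts}\le e^{C|v|^2/2}$, so the scores are uniformly sub-Gaussian. Integration by parts gives $\mathrm Es=0$, $\mathrm E\,sz^T=I$ and $\mathrm E\nabla s=\mathrm E\,ss^T$. In particular, $A^TS/n\to I$ in probability. We write $S(Z)$ for the matrix with rows $s_i(z_i)^T$.

Let $S_0$ have rows $s_0(b_i)^T$. For $n\times u$ matrices $U,G$, put
$$
\Delta(U,G)=n^{-1/2}\mathrm{vec}(S_0^TU-B^TG),\qquad \Delta_n=\Delta(A,S).
$$
Conditionally on matrices $U,G,U',G'$ independent of $B$, these vectors are centered and
$$
\mathrm{Cov}\{\Delta(U,G),\Delta(U',G')\}=n^{-1}\{U^TU'\otimes J_0+G^TG'\otimes\Omega_0-(U^TG'+G^TU')\otimes I\}. \tag{A.2}
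$$
If the matrices have norm $O_P(\sqrt n)$ and largest row $o_P(\sqrt n)$, Lyapunov's theorem gives conditional joint asymptotic normality. The third moment bounds ensure these conditions for $A$ and $S$.

For $h\in\mathbb R^{(r-u)\times u}$, identified with $\mathrm{vec}\,h$ where appropriate, let
$$
O_h=\exp\left\{n^{-1/2}\begin{pmatrix}0&-h^T\\h&0\end{pmatrix}\right\}.
$$
Let $\mathbb P_h$ be the law of the data when $O=O_h$, and put $L_h=d\mathbb P_h/d\mathbb P_0$. Under $\mathbb P_0$, we have $Y=[A,B]$, and $YO_h^T$ has law $\mathbb P_h$. Let $A^h$ denote the first $u$ columns of $YO_h^T$.

**Lemma 1.** *Under $\mathbb P_0$, for bounded $h$,*
$$
\log L_h=h^T\Delta_n-\tfrac12h^T\mathrm{Var}(\Delta_n)h+o_P(1).
$$
*The total variation distance between the laws of $A^h$ and $A$ tends to zero, and $\|S(A^h)-S\|=O_P(1)$.*

*Proof.* Up to $O(n^{-3/2}|y_i|)$, the two components of $O_h^Ty_i$ are
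$$
a_i+n^{-1/2}h^Tb_i-(2n)^{-1}h^Tha_i,\qquad b_i-n^{-1/2}ha_i-(2n)^{-1}hh^Tb_i .
$$
By Taylor's theorem, $\log L_h-h^T\Delta_n$ equals
$$
-\frac1{2n}\sum_i\big\{b_i^Th\nabla s_i(a_i)h^Tb_i+a_i^Th^T\nabla s_0(b_i)ha_i-s_i(a_i)^Th^Tha_i-s_0(b_i)^Thh^Tb_i\big\}+O_P(n^{-1/2}).
$$
The summands are independent, and their moments of order $3/2$ are bounded on average. Their average mean is $h^T\mathrm{Var}(\Delta_n)h$ by (A.2). The law of large numbers proves the expansion.

Given $A$, the vector $\Delta_n$ is asymptotically normal with covariance $\mathrm{Var}(\Delta_n)+o_P(1)$. Hence $L_h$ is conditionally asymptotically lognormal with mean one. Truncating $L_h$ shows that $\mathrm E(L_h\mid A)\ge1-o_P(1)$. This variable has mean one, so it converges to one in $L^1$. It is the density of the law of $A^h$ relative to that of $A$, which proves the second claim.

Finally, $\|S(A^h)-S\|\le C\|A^h-A\|=O_P(1)$. ∎

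**Lemma 2.** *Let $Z=A+\alpha W$, $\Pi=\Pi_{\mathcal H(Z)}$, $\hat S=\Pi W/\alpha$ and $\hat J=\hat S^T\hat S/n$. Then:*

*(a) $\mathrm E\|\hat S-\Pi S\|^2=o(n)$;*

*(b) $\hat J$ and $J_n$ have the same limit laws;*

*(c) in probability, $\hat S^TS/n-\hat J\to0$, $\hat S^TA/n\to I$ and $\hat S^T\mathbf 1/n\to0$.*

*Parts (a) and (b) use only the derivative bounds in (A1).*

*Proof.* Let $\tilde f_i$ be the density of $z_i$, and $\tilde s_i$ its score. Differentiating the convolution in either factor gives
$$
\tilde s_i(z_i)=\mathrm E(w_i/\alpha\mid z_i)=\mathrm E\{s_i(a_i)\mid z_i\}.
$$
It follows that
$$
\mathrm E|\tilde s_i(z_i)-s_i(a_i)|^2\le\mathrm E|s_i(z_i)-s_i(a_i)|^2=O(\alpha^2).
$$
Given $Z$, the $w_i$ are independent and $(1-C\alpha^2)$-strongly log-concave, so their covariances are at most $2I$ for large $n$. Therefore
$$
\mathrm E\|\Pi\{W-\mathrm E(W\mid Z)\}/\alpha\|^2\le2un^{1/4}\alpha^{-2}=o(n).
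$$
This proves (a).

By (A.1), $|\log(\tilde f_i/f_i)|\le C'\alpha^2(1+|s_i|^2)$. Sub-Gaussianity then gives $\chi^2(\tilde f_i,f_i)=O(\alpha^4)$. Since $n\alpha^4\to0$, the laws of $Z$ and $A$ merge in total variation. Also $\|S(Z)-S\|^2=o_P(n)$, so (a) gives $\hat J=S(Z)^T\Pi S(Z)/n+o_P(1)$. This proves (b).

The first claim in (c) follows from (a). The others follow from $\hat S^TZ=W^TZ/\alpha$, $\hat S^T\mathbf 1=W^T\mathbf 1/\alpha$ and $\alpha\sqrt n\to\infty$. ∎

### A.2 Proof of Theorem 1

For a model in $\mathcal M_n(C)$, let $\mathcal I_n$ denote (1) with $\Sigma_1$ replaced by the expected sample covariance of the $a_i$. In Steps 1 and 2 we fix $[\tilde\Gamma,\tilde\Gamma_0]=I$ and work along an arbitrary sequence of such models and of learners.

*Step 1: a correct starting point.* Work under $\mathbb P_0$, so that $\tilde A=A$ and $\tilde B=B$. Since $\mathrm E\nabla\psi=\mathrm E\psi s_0^T$, the population version $\Theta$ of $\hat\Theta$ minimizes
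$$
\mathrm E|\Theta^T\psi(b_1)-s_0(b_1)|^2+k^{-1}\|\Theta\|^2 .
$$
The minimum tends to zero uniformly in $f_0$. Indeed, the functions $s_0$ are uniformly Lipschitz and uniformly bounded at the origin. After multiplication by a cutoff at radius $\ell$, they form a relatively compact subset of $C_0$. They can therefore be uniformly approximated by finitely many combinations of the $\psi_l$. The cutoff costs $O(1/\ell)$ in squared $L^2(f_0)$ norm.

Let $A_c$ be $A$ with centered columns. Then $\sum_ig(b_i)(a_i-\bar a)^T$ is conditionally centered for every fixed function $g$. Applying this to $\Theta^T\psi-s_0$ and to $\psi$, and using $\|\hat\Theta-\Theta\|=O_P(k^4n^{-1/2})$, we obtain
$$
\sum_i\hat g(b_i)(a_i-\bar a)^T=S_0^TA_c+o_P(\sqrt n),\qquad \hat J_0=J_0+o_P(1).
$$
In particular, $\hat{\mathcal I}=\mathcal I_n(\hat J)+o_P(1)$.

Let $\mathcal L=\{i:|\hat s_i|>\log n\}$, and let $G$ be $\hat S$ with these rows set to zero. Then $|\mathcal L|=o_P(n)$, and Hölder's inequality gives
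$$
\sum_{i\in\mathcal L}\{1+|a_i|^2+|s_i(a_i)|^2\}=o_P(n).
$$
By the Cauchy–Schwarz inequality, the three limits in Lemma 2(c) remain true with $G$ in place of $\hat S$. Moreover,
$$
\hat\Delta=\Delta(A_c,G)-n^{-1/2}\sum_{i\in\mathcal L}\mathrm{vec}(\Omega_0^{1/2}\zeta_i\hat s_i^T)+o_P(1).
$$

Condition on $A$, $W$ and the learner's randomness. The second term is then exactly normal, and it supplies the part of $\hat J\otimes\Omega_0$ that is missing from the variance of the first. By (A.2), $(\hat\Delta,\Delta_n)$ is conditionally asymptotically normal. In this approximation, both the variance of $\hat\Delta$ and its covariance with $\Delta_n$ equal $\mathcal I_n(\hat J)+o_P(1)$.

*Step 2: a nearby starting point.* Let $|h|\le C$. Pass to a subsequence along which $h$, the moment matrices and the law of $\hat J$ converge. By Lemma 1 and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $\mathbb P_h$ is the limit law in Step 1 tilted by the limit of $L_h$.

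Given the limit of $\hat J$, this tilt has mean one. It therefore leaves the law of that limit unchanged, and it shifts the limit of $\hat\Delta$ by its conditional covariance with the limit of $h^T\Delta_n$. By Lemma 2(b), the bounded Lipschitz distance between the laws of
$$
(\hat{\mathcal I},\ \hat\Delta-\hat{\mathcal I}h)\ \text{ under }\mathbb P_h
\qquad\text{and}\qquad
(\mathcal I_n(J_n),\ \mathcal I_n(J_n)_+^{1/2}N) \tag{A.3}
$$
tends to zero. The subscript $+$ denotes the positive part of a symmetric matrix.

The sequences were arbitrary. Hence the supremum $\delta_n(C)$ of this distance over $\mathcal M_n(C)$, all learners and $|h|\le C$ tends to zero for each $C$. Choose $C_n\to\infty$ with $C_n\le\log n$ and $\delta_n(C_n)\to0$, and put $\kappa_n=C_n^{1/2}$.

*Step 3: the pilot.* Replacing $\check P$ by $P$ in the first step of the algorithm shifts a normal distribution. It changes the joint law of the data and the output, in total variation, by at most
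$$
\mathrm E\min\{1,\sqrt n\|\check P-P\|/\kappa_n\}\to0 .
$$
After this replacement,
$$
[\tilde\Gamma,\tilde\Gamma_0]=O\,\mathrm{diag}(Q,Q_0)\,O_h^T,
$$
where $Q,Q_0$ are orthogonal, $(Q,Q_0,h)$ is independent of the data, and $|h|=O_P(\kappa_n)$.

Condition on $(Q,Q_0,h)$. The matrix $[\tilde A,\tilde B]$ has law $\mathbb P_h$ for the model with parts $AQ$ and $BQ_0$, which also lies in $\mathcal M_n(C)$. Thus (A.3) applies. Since $\mathcal I(J)$ is almost surely invertible, $\hat{\mathcal I}^{-1}=O_P(1)$. Expanding the two projections gives
$$
e_n=\sqrt n\,\mathrm{vec}\,\hat D-h+o_P(1)=\hat{\mathcal I}^{-1}(\hat\Delta-\hat{\mathcal I}h)+o_P(1),\qquad T_n=(Q\otimes Q_0)e_n+o_P(1).
$$
By invariance of the learner, the learned information in the rotated model has the law of $Q^TJ_nQ$. Its information matrix is therefore asymptotically distributed as $(Q\otimes Q_0)^T\mathcal I(J)(Q\otimes Q_0)$. Both conclusions follow. ∎

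### A.3 Proof of Theorem 2

By equivariance we may take $O=I$. Regard $T_n$ as the statistic given by $\sqrt n$ times the vectorized lower left block of $\hat P$.

*Construction.* For $m\ge1$, let $\phi_m(z)=m\tanh(z/m)$, applied coordinatewise, with coordinates $\phi_{ml}$. Define
$$
H_{ml}=\mathrm E\{\phi_{ml}(T_n)B\mid X,A\},\qquad l=1,\dots,d .
$$
Estimate $H_{ml}$ by averaging over $n^2$ runs of $\hat P$ on $[A,B']$, each with a fresh $B'$ drawn from $f_0$. For fixed $m$, the estimate satisfies $\mathrm E\|\hat H_{ml}-H_{ml}\|^2=O(1/n)$. Let $\mathcal K_m(A)$ be spanned by the columns of $\hat H_{m1},\dots,\hat H_{md}$.

Let $h_1,h_2,\dots$ enumerate $\mathbb Q^d$. Put $\mathcal H_0(A)=\mathrm{span}(\mathbf 1,A)$ and
$$
\mathcal H_{j+1}(A)=\mathcal H_j(A)+\mathcal K_{j+1}(A)+\sum_{l=1}^j\sum_{q=1}^j\mathcal H_j(A^{h_l,q}).
$$
Here $A^{h,q}$ is formed like $A^h$, but from a fresh simulated copy of $B$. Every term in the double sum uses fresh randomness.

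The number of spanning vectors of $\mathcal H_j$ does not depend on $n$. Let $j_n$ be the largest $j$ for which this number is at most $n^{1/4}$, so that $j_n\to\infty$. The learner is $\mathcal H(A)=\mathcal H_{j_n}(AQ)$, with $Q$ a uniformly random orthogonal matrix. It calls $\hat P$ at most $n^3$ times.

We first analyze $Q=I$. Define
$$
J_n^{(j)}=n^{-1}S^T\Pi_{\mathcal H_j(A)}S,\qquad J_n^{(j),h}=n^{-1}S^T\Pi_{\mathcal H_j(A^h)}S .
$$
In the second expression, $A^h$ uses the actual $B$, and the chain $(\mathcal H_j(A^h))_j$ uses fresh randomness.

Every subsequence has a further subsequence along which the countable family
$$
\big(T_n,\ \Delta_n,\ J_n^{(j_n)},\ J_n^{(j)},\ J_n^{(j),h}:\ j\ge0,\ h\in\mathbb Q^d\big)
$$
converges jointly in law. Denote the limit by $(T,\Delta,J,J^{(j)},J^{(j),h})$. The chains increase and are bounded by $J_{\rm or}$. Hence $J^{(j)}\uparrow J^{\infty}\preceq J$ and $J^{(j),h}\uparrow J^{\infty,h}$. Also $\Delta\sim N(0,\mathcal I(J_{\rm or}))$.

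*Step 1: small rotations do not change $J^\infty$.* Fix $c\in\mathbb R^u$ and a rational $h$, and take $j$ so large that $h\in\{h_1,\dots,h_j\}$. Given the model and $A$, the subspace $\mathcal H_j(A^h)$ and the $j$ subspaces $\mathcal H_j(A^{h,q})$ are i.i.d. The latter all lie in $\mathcal H_{j+1}(A)$. By exchangeability,
$$
\Pr\big(c^TJ_n^{(j),h}c>c^TJ_n^{(j+1)}c\big)\le\frac1{j+1}.
$$
The event is open, so the bound passes to the limit in $n$. Letting $j\to\infty$ and ranging over rational $c$ gives $J^{\infty,h}\preceq J^\infty$ almost surely.

By Lemma 1, $J^{(j),h}$ and $J^{(j)}$ have the same law. So do their limits in $j$, and therefore
$$
J^{\infty,h}=J^\infty\quad\text{almost surely}. \tag{A.4}
$$

*Step 2: an integration by parts formula.* By equivariance and consistency, the value of $T_n$ at $YO_h^T$ is conditionally distributed as $T_n+h+o_P(1)$. By Lemma 1, the value of $J_n^{(j)}$ at $YO_h^T$ may be taken to be $J_n^{(j),h}+o_P(1)$.

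The variables $L_h$ are uniformly integrable, because their limit has mean one. Changing measure and passing to the limit gives, for bounded continuous $\xi$,
$$
\mathrm E\{\xi(J^{(j),h})\phi_m(T+h)\}=\mathrm E\big\{\xi(J^{(j)})\phi_m(T)\,e^{h^T\Delta-h^T\mathcal I(J_{\rm or})h/2}\big\}.
$$
Let $j\to\infty$ and use (A.4). Both sides are now smooth functions of $h$ that agree on $\mathbb Q^d$. Differentiating at zero yields
$$
\mathrm E\{\xi(J^\infty)\nabla\phi_m(T)\}=\mathrm E\{\xi(J^\infty)\phi_m(T)\Delta^T\}. \tag{A.5}
$$

*Step 3: only the learned score is correlated with the estimator.* Fix $j\ge m$. Put $\Pi=\Pi_{\mathcal H_j(A)}$ and $\Delta_{n,j}=\Delta(A,\Pi S)$. Let $\mathcal G$ be generated by the model, $A$ and the randomness in $\mathcal H_j(A)$. It is independent of $B$.

Since $(I-\Pi)\hat H_{ml}=0$,
$$
\mathrm E\{\phi_{ml}(T_n)(\Delta_n-\Delta_{n,j})\mid\mathcal G\}=-n^{-1/2}\mathrm{vec}\{(H_{ml}-\hat H_{ml})^T(I-\Pi)S\}\to0
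$$
in $L^1$. Since $\Pi A=A$, (A.2) gives
$$
\mathrm E(\Delta_{n,j}\Delta_{n,j}^T\mid\mathcal G)-\mathcal I(J_n^{(j)})\to0
$$
in $L^1$. Uniform integrability here follows from the third moment bounds. In particular, $\mathcal I(J^\infty)\succeq0$.

Let $c\in\mathbb R^d$, and let $v$ be a bounded continuous $\mathbb R^d$-valued function. Expand
$$
0\le\mathrm E\{c^T\phi_m(T_n)-v(J_n^{(j)})^T\Delta_{n,j}\}^2
$$
and apply the two preceding limits. The sequence $\Delta_n$ is bounded in $L^2$, so we may let $n\to\infty$ and then $j\to\infty$. With $v=v(J^\infty)$, this gives
$$
\mathrm E\{c^T\phi_m(T)\}^2\ge2\,\mathrm E\{c^T\phi_m(T)\Delta^Tv\}-\mathrm E\{v^T\mathcal I(J^\infty)v\}.
$$
Apply (A.5) to each coordinate of $v$ and let $m\to\infty$. By dominated convergence,
$$
c^TVc\ge\mathrm E\{2c^Tv-v^T\mathcal I(J^\infty)v\}.
$$

*Step 4: conclusion.* For $\epsilon>0$, take $v(\cdot)=\{\mathcal I(\cdot)_++\epsilon I\}^{-1}c$. The right-hand side is then at least $\mathrm E\,c^T\{\mathcal I(J^\infty)+\epsilon I\}^{-1}c$. Since $J\succeq J^\infty$ and the initial subsequence was arbitrary,
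$$
\limsup_n\mathrm E\,c^T\{\mathcal I(J_n^{(j_n)})_++\epsilon I\}^{-1}c\le c^TVc. \tag{A.6}
$$

For a fixed orthogonal $Q$, apply (A.6) to the model with material part $AQ$. By equivariance, both $V$ and the information matrix are conjugated by $Q\otimes I$. Thus (A.6) also holds in the original model with $\mathcal H_{j_n}(AQ)$ in place of $\mathcal H_{j_n}(A)$.

The integrand is bounded, so Fatou's lemma allows us to average over $Q$. Every limit point $J$ of the learned information therefore satisfies
$$
\mathrm E\,c^T\{\mathcal I(J)+\epsilon I\}^{-1}c\le c^TVc .
$$
Monotone convergence as $\epsilon\downarrow0$ completes the proof. ∎

### A.4 Proof of Theorem 3

Take $O=I$ and write $A=M+E$, where $M=X\eta^T$. Given $X$, $\mathrm{vec}\,M\sim N(0,\Psi\otimes K)$. For continuous $g$, in probability,
$$
\frac{A^Tg(K)A}{n}\to\int g\Lambda\,d\nu,\qquad \frac{B^Tg(K)B}{n}\to\Omega_0\int g\,d\nu,\qquad \frac{B^Tg(K)A}{n}=O_P(n^{-1/2}). \tag{A.7}
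$$
Indeed, the diagonal terms of the quadratic forms in $E$ and $B$ obey the law of large numbers. All remaining terms have conditional variance $O(1/n)$.

Condition (A2) follows from (A.7) and the law of large numbers. For (A1), note that $(n^{-1}\sum_i|\eta x_i|^3)^{1/3}$ has bounded conditional mean and is an $O(n^{-1/3})$-Lipschitz function of a standard normal vector. It therefore concentrates.

The eigenvalues of $\mathcal I_N(\Sigma_1^{-1})$ have the form $z+z^{-1}-2\ge0$, and $J_0\succeq\Omega_0^{-1}$. Hence
$$
J\succ\Sigma_1^{-1}\quad\text{implies}\quad\mathcal I(J)\succeq\mathcal I_N(J)\succ0. \tag{A.8}
$$
Since $w$ is strictly decreasing, $\int tw\,d\nu<1$. Thus $M_1\prec\Sigma_1$, and $\mathcal I_N(M_1^{-1})\succ0$.

Multiplying $S^\lambda_{Y|X}$ by a positive scalar does not change the minimizer of (3). We may therefore replace it by $U=Y^Tw_n(K)Y/n$, where $w_n\to w$ uniformly. If $G_0$ completes $G$ to an orthogonal matrix, (3) equals
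$$
\log|G^TUG|+\log|G_0^TS_YG_0|
$$
up to a constant.

By (A.7), $U\to\bar U=\mathrm{diag}(M_1,\Omega_0)$ and $S_Y\to\mathrm{diag}(\Sigma_1,\Omega_0)\succeq\bar U$. The limiting objective is at least
$$
\log|G^T\bar UG|+\log|G_0^T\bar UG_0|\ge\log|\bar U|,
$$
by Fischer's inequality. The value $\log|\bar U|$ is attained at $G=\Gamma$. Because $M_1\prec\Sigma_1$, attaining it requires $G_0^T\Gamma=0$. Uniform convergence on the Grassmannian now gives consistency.

Near $\Gamma$, parametrize the subspace as the span of $(I,D^T)^T$. Index the material and immaterial blocks by $1$ and $0$. At $D=0$, the gradient of the objective is
$$
2\{U_{01}U_{11}^{-1}-(S_Y)_{00}^{-1}(S_Y)_{01}\}.
$$
The limiting objective is
$$
\log|M_1+D^T\Omega_0D|+\log|\Omega_0+D\Sigma_1D^T|-2\log|I+D^TD|,
$$
whose Hessian at zero is $2\mathcal I_N(M_1^{-1})$. The first-order condition therefore gives
$$
\mathcal I_N(M_1^{-1})\,T_n=n^{-1/2}\mathrm{vec}\{\Omega_0^{-1}B^TA-B^Tw(K)AM_1^{-1}\}+o_P(1).
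$$
Given $(X,A)$, the leading term is centered, and its covariance tends to $\mathcal I_N(M_1^{-1}M_2M_1^{-1})$ by (A.7). The rows of $w(K)A$ have bounded third moments by Rosenthal's inequality. Lyapunov's theorem proves the claim for $\lambda>0$.

For $\lambda=0$, $\nu$ is the Marchenko–Pastur law. The extreme nonzero eigenvalues of $K$ tend to $(1\pm\gamma^{-1/2})^2$ (Bai and Yin, 1993). The same proof therefore applies with
$$
w(t)=\frac{1\{t=0\}}{1-\gamma}\quad(\gamma<1),\qquad w(t)=\frac{\gamma-1}{\gamma t}\quad(\gamma>1).
$$
For $\gamma>1$, we have $\int t^{-1}d\nu=\gamma/(\gamma-1)$ and $\int t^{-2}d\nu=\{\gamma/(\gamma-1)\}^3$. These give the stated $M_1$ and $M_2$, and $M_1\prec\Sigma_1$ in both cases. ∎

### A.5 Proof of Theorem 4

Let $\bar S=\mathrm E(S\mid X,A)$. In each case we prove two facts.

**(a)** $n^{-1}\mathrm E\,\bar S^T\bar S\to J_*\succ\Sigma_1^{-1}$.

**(b)** For some learner that does not use $\Psi$ or $f$, every limit point $J$ of $J_n$ satisfies $J\succeq J_*$.

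These facts suffice. For any learner, the matrix $\hat S$ of Lemma 2 depends only on $(X,A)$ and independent randomness. Hence
$$
\mathrm E(\hat S-S)^T(\hat S-S)\succeq\mathrm E(\bar S-S)^T(\bar S-S).
$$
Divide by $n$ and use Lemma 2 and (a). This gives $J_{\rm or}-\mathrm EJ\succeq J_{\rm or}-J_*$, so $\mathrm EJ\preceq J_*$. By Theorem 2 and operator convexity of the inverse,
$$
V\succeq\mathrm E\,\mathcal I(J)^{-1}\succeq\mathcal I(\mathrm EJ)^{-1}\succeq\mathcal I(J_*)^{-1}.
$$
For the learner in (b), the relations $J\succeq J_*$ and $\mathrm EJ\preceq J_*$ force $J=J_*$. The matrix $\mathcal I(J_*)$ is invertible by (A.8). Theorem 1, with the pilot of Theorem 3, then gives attainment.

#### A.5.1 Proof for normal errors

In the eigenbasis of $K$, the rows of $A$ are conditionally independent $N(0,\Lambda(t_i))$, where the $t_i$ are the eigenvalues. The corresponding rows of $\bar S$ have covariance $\Lambda(t_i)^{-1}$. This proves the limit in (a). The strict inequality follows from Jensen's inequality after diagonalizing $\Omega$ and $\Psi$ simultaneously.

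For (b), take
$$
\mathcal H(Z)=\mathrm{span}(\mathbf 1,Z,KZ,\dots,K^kZ).
$$
Let $\Phi(t)=\sum_jt^j\Phi_j$ be a fixed matrix polynomial, and put $G=\sum_jK^jA\Phi_j$. For large $n$, the columns of $G$ lie in $\mathcal H(A)$. As in (A.7), $A^TK^jS/n\to(\int t^jd\nu)I$. Therefore
$$
J_n\succeq n^{-1}(G^TS+S^TG-G^TG)\to\int(\Phi^T+\Phi-\Phi^T\Lambda\Phi)\,d\nu .
$$
Approximating $\Lambda^{-1}$ uniformly by polynomials proves (b).

#### A.5.2 Proof for log-concave errors

Write $s$ for the score of $f$, and $s_R$ for the score of $f_R=f*N(0,R)$. For $R>0$, log-concavity and Gaussian smoothing give $0\le s_R'\le1/R$. The heat equation gives $F'(R)=-\int(s_R')^2f_R$. Since $F(R)=\int s_R'f_R$,
$$
\{RF(R)\}'=\int s_R'(1-Rs_R')f_R\ge0 .
$$
The left side of (5) decreases strictly from $\gamma$ to zero. Its right side starts at zero, is positive for $R>0$ and is nondecreasing. The root therefore exists and is unique. Also $J_*\ge(\Omega+R_*)^{-1}>\Sigma_1^{-1}$.

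*Leaving out two observations.* We use the cavity method. Regard $\eta$ as a vector. Let $\hat\eta$ be its posterior mean, and put $R_n=(c^2-|\hat\eta|^2)_+$. Let $\langle\cdot\rangle$ denote the posterior given only observations $3,\dots,n$. Write $\hat\eta_-$ for its mean, and put $R_n^-=(c^2-|\hat\eta_-|^2)_+$. Both posteriors have covariance at most $c^2I/p$.

Let $\eta^0=\eta$, and let $\eta^1,\eta^2$ be further draws from $\langle\cdot\rangle$. These three vectors are conditionally i.i.d., and each has squared norm $c^2+o_P(1)$. By the covariance bound, the Gram matrix of
$$
\hat\eta_-,\quad \eta^0-\hat\eta_-,\quad \eta^1-\hat\eta_-,\quad \eta^2-\hat\eta_-
$$
is $\mathrm{diag}(c^2-R_n^-,R_n^-,R_n^-,R_n^-)+o_P(1)$. Their inner products with $x_1$ and $x_2$ are thus asymptotically independent normal variables given $R_n^-$.

Put $e_i=a_i-x_i^T\hat\eta_-$ for $i=1,2$. For bounded continuous $g$ on $\mathbb R^2$, expanding the square with the two draws $\eta^1,\eta^2$ shows that
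$$
\langle g(a_1-x_1^T\eta^1,\ a_2-x_2^T\eta^1)\rangle-\{g*N(0,R_n^-I_2)\}(e_1,e_2)\to0\quad\text{in }L^2 .
$$
The functions $f$ and $f'$ are bounded, since $f'$ and $f''$ are integrable. Apply the display to $f\otimes f$, $f'\otimes f$ and $f\otimes f'$. The limit for $f\otimes f$ is strictly positive, so Bayes' formula gives
$$
\bar s_i=s_{R_n^-}(e_i)+o_P(1),\qquad i=1,2,
$$
where $\bar s_i$ is the $i$th entry of $\bar S$.

Bayes' formula also shows that the density of the full posterior relative to $\langle\cdot\rangle$ has supremum $O_P(1)$. With the covariance bound, this gives $|\hat\eta-\hat\eta_-|=O_P(p^{-1/2})$. Hence $R_n-R_n^-\to0$ in probability.

Along a subsequence, let $R_n\Rightarrow R$. The triples $(x_i^T\eta,\ s(\varepsilon_i),\ \bar s_i)$ for $i=1,2$ then converge, jointly with $R_n$, to conditionally independent copies of
$$
\big(\sqrt{c^2-R}\,\zeta'+\sqrt R\,\zeta,\ \ s(\varepsilon),\ \ s_R(\varepsilon+\sqrt R\,\zeta)\big),
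$$
where $\zeta,\zeta'$ are independent standard normal variables. The entries of these triples have bounded moments of every order, and the observations are exchangeable. Computing second moments therefore gives, in probability,
$$
\frac{\bar S^T\bar S}{n}-F(R_n)\to0,\qquad \frac{\bar S^TS}{n}-F(R_n)\to0,\qquad \frac{(X\eta)^T\bar S}{n}-R_nF(R_n)\to0. \tag{A.9}
$$
Here we used $\mathrm E\{s(\varepsilon)\mid\varepsilon+\sqrt R\zeta\}=s_R(\varepsilon+\sqrt R\zeta)$ and Stein's lemma.

*Identifying the limit.* The gradient of the log posterior has posterior mean zero. Thus $p\hat\eta/c^2=X^T\bar S$. Take the inner product with $\eta$ and divide by $n$. The covariance bound gives
$$
\eta^T\hat\eta=|\hat\eta|^2+o_P(1)=c^2-R_n+o_P(1).
$$
By (A.9), $R$ solves (5) almost surely. Hence $R_n\to R_*$, and (A.9) with uniform integrability proves (a). It also follows that $\mathrm E|\hat\eta-\eta|^2\to R_*$.

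*An adaptive learner.* Enumerate the pairs $(g_l,c_l)$ in which $c_l>0$ is rational and $g_l$ is continuous, bounded, nondecreasing and piecewise linear, with finitely many rational knots and rational values there. Let $\varphi_l$ be an antiderivative of $g_l$, and let $\pi_l$ be the density proportional to
$$
\exp\Big\{-\frac{p|\theta|^2}{2c_l^2}-\sum_i\varphi_l(z_i-x_i^T\theta)\Big\}.
$$
Put $G_l(Z)=\int g_l(Z-X\theta)\,\pi_l(d\theta)$, with $g_l$ applied coordinatewise. Let $\mathcal H(Z)$ be spanned by $\mathbf 1$, $Z$ and the vectors $G_l(Z),G_l(-Z)$ for $l\le k$.

Given $\delta>0$, choose $l$ such that $|c_l^{-2}-c^{-2}|\le\delta$, $\|g_l-s\|_{L^2(f)}\le\delta$ and $g_l$ is $2C$-Lipschitz. Take $Z=A$, and let $\pi$ be the true posterior. Then
$$
\nabla\log(\pi/\pi_l)(\theta)=p(c_l^{-2}-c^{-2})\theta+X^T(s-g_l)(A-X\theta).
$$
A draw from $\pi$ has the same joint law with the data as $\eta$. The Wasserstein bound of Section A.1 therefore gives $\mathrm E\,W_2(\pi,\pi_l)^2=O(\delta^2)$. Consequently,
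$$
\mathrm E|G_l(A)-\bar S|\le2C\,\mathrm E\{\|X\|_{\rm op}W_2(\pi,\pi_l)\}+\delta\sqrt n=O(\delta\sqrt n),
$$
with a constant that does not depend on small $\delta$.

For large $n$, $J_n\ge\{2G_l(A)^TS-|G_l(A)|^2\}/n$. Since $\delta$ is arbitrary, (A.9) proves (b).

#### A.5.3 Proof for the enhanced response envelope

Let $f$ and $f_0$ be normal, so that $\mathcal I=\mathcal I_N$. After diagonalizing $\Omega_0$, all the matrices split into $u\times u$ blocks, one for each eigenvalue $\omega$ of $\Omega_0$. For matrix functions of $t$, put $[G,G']=\omega\int G^T\Lambda G'\,d\nu$, and let
$$
G_*=\omega^{-1}I-\Lambda^{-1},\qquad G_w=\omega^{-1}I-wM_1^{-1}.
$$
Direct multiplication shows that the blocks of $\mathcal I(J_*)$ and $V_\lambda^{-1}$ are, respectively,
$$
[G_*,G_*]\qquad\text{and}\qquad[G_*,G_w][G_w,G_w]^{-1}[G_w,G_*].
$$
By the matrix Cauchy–Schwarz inequality, these agree if and only if $G_*=G_wL$ holds $\nu$-almost everywhere for a constant matrix $L$.

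If $\lambda\Psi=\gamma\Omega$, then $w\Lambda=M_1$, and so $G_*=G_w$.

Conversely, $G_*=G_wL$ makes $\Lambda^{-1}$ an affine function of $w$ on the support of $\nu$. For each eigenvalue $\mu$ of $\Omega^{-1}\Psi$, there are then constants $c_0,c_1$ with
$$
\lambda+\gamma t=(1+\mu t)\{c_0(\lambda+\gamma t)+c_1\}
$$
at three or more points. Both sides are polynomials of degree at most two, so they agree everywhere. Setting $t=-1/\mu$ gives $\mu=\gamma/\lambda$. Hence $\lambda\Psi=\gamma\Omega$. ∎
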